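# Rewriting binarized networks so that saturated neuron pairs nearly match any input-independent linear relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programs for verifying the robustness of binarized neural networks can be strengthened by convexifying ever larger groups of neurons. We show that this hierarchy collapses, up to an arbitrarily small loss, when the network may be rewritten.

Take a network with sign activations, binary inputs and integer weights counted in unary, and any linear relaxation of it that does not depend on the input being verified. For every γ > 0 we construct, in time polynomial in these data and 1/γ, a network computing the same classifier. On this network, one fixed layerwise relaxation certifies at every input the ℓ₁ radius certified by the given relaxation, minus γ.

Two relaxations have this property. The first convexifies each pair of neurons together with all neurons whose weight vectors lie in the span of the pair. The new network then has weights in {−1, 0, 1} and integer biases. The second convexifies triples of neurons, and the new network then has polynomially bounded integer weights. Up to a polynomial and the loss γ, we also characterize by a nonnegative rank the size needed to certify prescribed radii. The plain pair relaxation is not covered.

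**Keywords:** Extended formulations · Nonnegative rank · Robustness verification

## 1 Introduction

Verifying a binarized neural network (BNN) is an integer program, and the quality of its linear relaxation determines what can be certified without branching. Han and Gómez [4] described the convex hull of one neuron. Lubczyk and Neto [8] studied pairs of neurons in order to capture correlations within a layer, and pointed to larger groups as a next step. Each enlargement makes the relaxation more expensive, and cuts across layers or lift-and-project methods go further still.

This raises a question about classifiers. Do stronger linear programs keep enlarging the family of classifiers that can be certified at polynomial cost? We show that they do not, for relaxations that are independent of the input being verified and up to a small loss in the radius. The contributions are as follows.

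- **A rewriting theorem (Theorem 1).** From a sign network and any such relaxation, one can compute in polynomial time a BNN with the same classification. Its *saturated pair relaxation* certifies the same ℓ₁ radii at all inputs, up to any inverse-polynomial additive loss. This BNN uses zero weights and biases. If integer weights are allowed, convex hulls of three neurons suffice instead.
- **A characterization (Theorem 2).** Up to a polynomial and the same loss, the size needed to certify radii ρ on labelled data is the nonnegative rank of the matrices $\|z-z'\|_1-\rho(z)-\rho(z')$, where $z$ ranges over one class and $z'$ over the others.

The rewriting preserves the predicted classes but changes the output scores. The polynomials have large degree, so these are results on expressive power rather than a practical verifier.

Section 2 defines the relaxations and discusses earlier work. Section 3 develops the polyhedral tools and the construction. The theorems are proved in Section 4, and Section 5 concludes.

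## 2 Robustness verification problem in BNNs

### 2.1 Description of the networks

Let $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. Let $\sigma$ apply the sign function to each coordinate, with $\operatorname{sign}(0)=1$. A *network* $\mathcal B$ maps $y=y^0\in\mathbb B^n$ to $x=\mathcal B(y)\in\mathbb Z^C$ through

$$y^k=\sigma(W^ky^{k-1}+b^k)\quad(k\in[L]),\qquad x=W^{L+1}y^L+b^{L+1},\tag{1}$$

with integer weights and biases. As in [7], we call it a *BNN* if all its weights lie in $\{-1,0,1\}$. The networks of [8] are the BNNs without zero weights or biases.

The *size* $S$ of a network is its number of inputs and neurons plus the sum of the absolute values of its weights and biases. In particular, $|x_j|\le S$. The *class* $c(y)$ is the smallest index of a largest entry of $\mathcal B(y)$.

### 2.2 Linear relaxations and certified radii

A *linear relaxation* of $\mathcal B$ is a polytope $R$, in variables $w$ that include $y$ and $x$, such that

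- $y\in[-1,1]^n$ on $R$;
- for each $z\in\mathbb B^n$, some point $w_z\in R$ has $y=z$ and $x=\mathcal B(z)$.

Auxiliary variables and equations are unrestricted. The same polytope serves all inputs, so bound tightening around a particular input is excluded.

The *radius certified by $R$* at $z\in\mathbb B^n$ for class $j$ is

$$\rho_R(z,j)=\min\{\|y-z\|_1:\ w\in R,\ x_t\ge x_j\text{ for some }t\ne j\},$$

with value $2n$ if no such point exists. For $0\le\varepsilon<2n$, the verification programs

$$\max\{x_t-x_j:\ w\in R,\ \|y-z\|_1\le\varepsilon\},\qquad t\ne j,$$

all have negative value exactly when $\varepsilon<\rho_R(z,j)$. Note that $\|y-z\|_1=n-z^\top y$ on $[-1,1]^n$.

For a set $J$ of neurons of hidden layer $k$, the *hull constraint* of $J$ is

$$(y^{k-1},y^k_J)\in\operatorname{conv}\{(v,\sigma(W^k_Jv+b^k_J)):\ v\text{ a }\pm1\text{ vector}\}.\tag{2}$$

The following relaxations consist of the output equation in (1) and a family of hull constraints.

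- $R_m(\mathcal B)$ imposes (2) whenever $|J|\le m$. The cases $m=1$ and $m=2$ correspond to [4] and [8].
- The *saturated pair relaxation* $R_2^*(\mathcal B)$ imposes (2) for every two neurons of a layer, possibly equal. Here $J$ is the set of all neurons of that layer whose weight vectors lie in the span of theirs.

The disjunction of [8] is on the signs of the two weighted sums of a pair. Saturation refines it to a disjunction on their values.

These relaxations have compact extended formulations, by the usual dynamic programming construction. Suppose the outputs of $J$ are determined by the weighted sums of $d$ neurons. Form the acyclic graph whose nodes record an input position and $d$ partial sums. Its paths correspond to the vectors $v$, so (2) is a projection of its unit flow polytope. Hence $R_m$ needs $S^{O(m)}$ inequalities and $R_2^*$ needs $S^{O(1)}$.

Our constructions work in each of two settings.

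- **Setting P.** The constructed network is a BNN, and its relaxation is $R^\circ=R_2^*$.
- **Setting T.** The constructed network has integer weights, and its relaxation is $R^\circ=R_3$.

### 2.3 Related work

Ideal formulations for one neuron were obtained by Anderson et al. [1] for ReLU networks and by Han and Gómez [4] for BNNs. Kim and Luedtke [7] treat zero weights and biases, and derive further cuts that depend on the input being verified. Joint relaxations of several neurons were proposed by Singh et al. [11] for ReLU networks and by Lubczyk and Neto [8] for BNNs. All these works strengthen the relaxation of a fixed network.

The freedom to change the network has been studied for ReLU activations. Baader et al. [2] prove universal approximation by networks certifiable with intervals, without a general polynomial size bound. The triangle relaxation cannot bound any encoding of a two-variable maximum exactly on all boxes [3].

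Closest to our question is the work of Mao, Zhang and Vechev [9]. They show that a layerwise multi-neuron relaxation becomes complete after polynomially many neurons are added. Being complete, that procedure cannot run in polynomial time unless P = NP. Our relaxations are linear programs of polynomial size, and we compare them with all other such programs.

The link between extended formulations and nonnegative rank is due to Yannakakis [12]. Hrubeš [6] relates the separation of Boolean classes by linear programs to the nonnegative rank of their Hamming distance matrix minus a small constant. Proposition 3 below is a two-sided version of that idea, with radii. Hertrich and Loho [5] use extension complexity to bound the size of monotone and input-convex networks from below. We also borrow multiplication by literals from Sherali and Adams [10], and the regret analysis of projected gradient steps from Zinkevich [13].

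## 3 Polyhedral results

A layerwise relaxation passes only one number per neuron to the next layer. Moreover, every point feasible for the first layers extends to the later ones. One therefore cannot enforce the inequalities of a given polytope by appending neurons that check them.

Instead, we let the network perform gradient ascent on a concave quadratic function derived from that polytope. The analysis of gradient ascent uses only second moments, and we first show that $R^\circ$ controls these.

### 3.1 Second moments from small groups of neurons

We now rescale the inputs and outputs of hidden neurons to $\{0,1\}$. For a linear form $U$ with integer coefficients and an integer $h$, the indicator $[U\ge h]$ is computed by a neuron whose weights are the coefficients of $U$. We call $U$ *ternary* if these lie in $\{-1,0,1\}$.

Consider a layer with inputs $v_1,\dots,v_m$ and a point of $R^\circ$. If a neuron of the layer computes the Boolean function $f$, let $\langle f\rangle\in[0,1]$ be its value at this point. By (2), this value depends only on $f$. A constant neuron has its true value, and a neuron copying $v_i$ has the value $\langle v_i\rangle$ of that input.

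When the layer contains all products $v_iv_j=[v_i+v_j\ge2]$, define a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most two by

$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}v_i=\tilde{\mathbb E}v_i^2=\langle v_i\rangle,\qquad \tilde{\mathbb E}v_iv_j=\langle v_iv_j\rangle.$$

A *literal* is $v_i$ or $\bar v_i=1-v_i$. The hull constraints of the products give

$$\tilde{\mathbb E}\lambda\lambda'\ge0\quad\text{for all literals }\lambda,\lambda'.\tag{3}$$

**Proposition 1.** *Let $\mathcal U$ be a nonempty finite set of ternary forms. In either setting, one can add to the layer the products and further neurons, of total size polynomial in $m$ and $|\mathcal U|$, with the following effect. For every point of $R^\circ$ and every $U\in\mathcal U$, there is a finitely supported integer random variable $\tilde U$ with*

$$\Pr(\tilde U\ge h)=\langle[U\ge h]\rangle\ \ (h\in\mathbb Z),\qquad \mathbb E\tilde U=\tilde{\mathbb E}U,\qquad \mathbb E\tilde U^2=\tilde{\mathbb E}U^2.\tag{4}$$

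*Proof.* Write $U=\sum_ju_jv_j$ and $U_i=\sum_{j\le i}u_jv_j$ for $0\le i\le m$. Only thresholds $|h|\le m+1$ need neurons, since the others give no new functions.

*Setting P.* Consider all forms $V=U_i+a+b$, where each of $a,b$ is zero or $\pm v_j$ with $j>i$, and they share no variable. Add all neurons $[V\ge h]$.

A hull constraint provides a probability distribution on $\{0,1\}^m$ that reproduces the values of the inputs and of all neurons in its group. The neurons of one form $V$ lie in a common group. They therefore define a random variable $\tilde V$ satisfying the first two identities of (4). Put $\delta(V)=\mathbb E\tilde V^2-\tilde{\mathbb E}V^2$.

A form in at most two variables has $\delta=0$, because the group spanned by those variables also contains their product. If $V$, $V'$ and $V\pm V'$ are all among our forms, one distribution serves all four, so

$$\delta(V+V')+\delta(V-V')=2\delta(V)+2\delta(V').$$

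Apply this to $(U_i+a,b)$, $(U_i+b,a)$ and $(U_i,a-b)$. Adding the first two equations and subtracting the third yields

$$\delta(U_i+a+b)=\delta(U_i+a)+\delta(U_i+b)-\delta(U_i).$$

Taking $a=u_{i+1}v_{i+1}$, induction on $i$ shows that $\delta(U_i+b)=0$ for all admissible $b$. In particular, $\delta(U)=0$.

*Setting T.* Add the functions $\pi\cdot[U_i\ge h]$, where $\pi$ is a product of at most two literals. Each is a neuron: subtract $2m+2$ from $U_i$ for every false literal. Put

$$p_{\pi,i}(h)=\langle\pi[U_i\ge h]\rangle-\langle\pi[U_i\ge h+1]\rangle.$$

These numbers are nonnegative by the pair constraints, and their sum over $h$ is $\langle\pi\rangle$.

For $\pi=1$ or $\pi=v_j$, the identities

$$\begin{aligned}
\pi[U_{i-1}\ge h]&=\pi v_i[U_{i-1}\ge h]+\pi\bar v_i[U_{i-1}\ge h],\\
\pi[U_i\ge h]&=\pi v_i[U_{i-1}\ge h-u_i]+\pi\bar v_i[U_{i-1}\ge h]
\end{aligned}$$

involve three neurons each, so they hold for the values in $R_3$. Consequently, for every function $f$,

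$$\sum_hf(h)\big(p_{\pi,i}(h)-p_{\pi,i-1}(h)\big)=\sum_h\big(f(h+u_i)-f(h)\big)\,p_{\pi v_i,i-1}(h).$$

The measure $p_{\pi,0}$ is concentrated at zero. Thus $f(h)=h$ gives $\sum_hh\,p_{\pi,i}(h)=\tilde{\mathbb E}\pi U_i$. For $f(h)=h^2$ and $\pi=1$, the right side then equals

$$2u_i\tilde{\mathbb E}v_iU_{i-1}+u_i^2\tilde{\mathbb E}v_i=\tilde{\mathbb E}U_i^2-\tilde{\mathbb E}U_{i-1}^2.$$

Summing over $i$ proves (4) for the distribution $p_{1,m}$. □

The plain pair relaxation behaves differently.

**Proposition 2.** *Adding hidden neurons with zero outgoing weights does not change the projection of $R_2$ onto the original variables. Moreover, Proposition 1 fails for $R_2$.*

*Proof.* It suffices to add one neuron. Fix a point of the original relaxation. Let $H$ be the polytope of output vectors of the enlarged layer that satisfy (2), for the whole layer, with the given input values. The pair constraints say that every two outputs lie in the corresponding projection of $H$.

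The value of each old neuron thus allows an interval of values for the new one. Any two of these intervals meet, since the two old values extend to a point of $H$. By Helly's theorem, all the intervals have a common point. The next layer puts no further condition on the new value.

Now take a first layer with neurons $v_1v_2$, $v_1v_3$, $v_2v_3$. Give them value $0$, and give the inputs value $1/2$. Each pair constraint holds: make the shared input uniform and the other two equal to its complement. This point extends to any added neurons. But for $U=v_1+v_2+v_3$ we have $\tilde{\mathbb E}U^2=3/2<(\tilde{\mathbb E}U)^2$, contrary to (4). □

### 3.2 From linear relaxations to affine subspaces

Let $Z,Z'\subseteq\mathbb B^n$ be disjoint and let $\rho:Z\cup Z'\to[0,2n]$. Their *gap matrix* is

$$\Gamma(z,z')=\|z-z'\|_1-\rho(z)-\rho(z'),\qquad z\in Z,\ z'\in Z'.$$

If $\Gamma\ge0$, its nonnegative rank is the least $q$ such that $\Gamma(z,z')=\alpha_z^\top\beta_{z'}$ with $\alpha_z,\beta_{z'}\in\mathbb R^q_+$.

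Put $p=n+1+q$. For $A=(a,a_0,\alpha)\in\mathbb R^n\times\mathbb R\times\mathbb R^q$, define

$$\ell(A,y)=(2a-\mathbf 1)^\top y+2na_0-n.$$

A *separator of order $q$* for $(Z,Z',\rho)$ is a possibly empty affine subspace $\mathcal A\subseteq\mathbb R^p$ with two properties.

- **(S1)** For each $z\in Z$, it contains a point $A_z=\big(\frac{\mathbf 1+z}{2},\frac{\rho(z)}{2n},\alpha_z\big)$ with $\alpha_z\in[0,1]^q$.
- **(S2)** For each $z'\in Z'$, there is $\beta_{z'}\in[0,2n]^q$ such that $\ell(A,z')+\beta_{z'}^\top\alpha+\rho(z')=0$ on $\mathcal A$.

Observe that $\ell(A_z,y)=\rho(z)-n+z^\top y$.

**Lemma 1.** *If $\Gamma\ge0$ has nonnegative rank at most $q$, then a separator of order $q$ exists.*

*Proof.* Rescale each nonzero rank-one term so that its largest $\alpha$-entry is $1$, and set both factors of the other terms to zero. Since $\Gamma\le2n$, all $\beta$-entries are at most $2n$. The equation in (S2) holds at each $A_z$, hence on the affine hull of these points. □

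**Proposition 3.** *Let $\mathcal B$ have size $S$, and let $R$ be a linear relaxation of it with $s$ inequalities. Fix a class $j$, and put*

$$Z=c^{-1}(j),\qquad Z'=\mathbb B^n\setminus Z,\qquad \rho(z)=\rho_R(z,c(z)).$$

*Then $\Gamma\ge0$ has nonnegative rank at most $q=2C(2S+1)^2(s+1)$. If $R$ is rational, a separator of order $q$ can be computed in time polynomial in $S$ and the encoding length of $R$.*

*Proof.* For $t\ne j$ and an integer $d$, consider the slice $R_{t,d}=R\cap\{x_j-x_t=d\}$. If it is nonempty, define an affine map $\xi_{t,d}$ into $\mathbb R^{s+1}$. One coordinate is the constant $1$. Each other coordinate is the slack of an inequality divided by its maximum on the slice, or $0$ if that maximum is zero.

By Farkas' lemma, an affine function with values in $[0,2n]$ on the slice equals $\mu^\top\xi_{t,d}$ on its affine hull, for some $\mu\ge0$. Every nonzero coordinate of $\xi_{t,d}$ attains $1$ on the slice, so we may take $\mu\in[0,2n]^{s+1}$.

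Call $(t,d,d')$ *admissible* if $0\le d,d'\le2S$ and both $R_{t,d}$ and $R_{t,-d'}$ are nonempty. For such a triple, put $\theta=d/(d+d')$, or $\theta=1/2$ if $d=d'=0$. If $w\in R_{t,d}$ and $w'\in R_{t,-d'}$, then $(1-\theta)w+\theta w'$ is a point of $R$ with $x_j=x_t$. Below, $y$ and $y'$ denote the input parts of $w$ and $w'$.

*Row vectors.* Let $z\in Z$ with $w_z\in R_{t,d}$. Taking $w=w_z$ gives $\theta\|y'-z\|_1\ge\rho(z)$ on $R_{t,-d'}$. Hence some $\mu\in[0,2n]^{s+1}$ satisfies

$$\theta(n-z^\top y')-\rho(z)=\mu^\top\xi_{t,-d'}(w')\quad\text{for all }w'\in\operatorname{aff}R_{t,-d'}.\tag{5}$$

The vector $\alpha_z$ has one block for each admissible triple. That block is $\big(\mu/(2n),\ \xi_{t,d}(w_z)\big)$ if $w_z\in R_{t,d}$, and zero otherwise. After padding with zeros, $\alpha_z\in[0,1]^q$.

*Column vectors.* Fix $t\ne j$ and $0\le d'\le2S$ with $R_{t,-d'}\ne\emptyset$. A *test* consists of a point $w'\in\operatorname{aff}R_{t,-d'}$, a number $\rho'$, and a real vector $\mu'_d$ for each admissible $(t,d,d')$, such that

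$$(1-\theta)(n-y^\top y')-\rho'={\mu'_d}^{\top}\xi_{t,d}(w)\quad\text{for all }w\in\operatorname{aff}R_{t,d}.\tag{6}$$

Its vector $\beta$ has blocks $\big(2n\,\xi_{t,-d'}(w'),\ \mu'_d\big)$ at these triples, and zeros elsewhere.

For $z\in Z$, exactly one $d$ has $w_z\in R_{t,d}$. Adding (5) to (6) evaluated at $w_z$ gives

$$\alpha_z^\top\beta=n-z^\top y'-\rho(z)-\rho'.\tag{7}$$

Every $z'\in Z'$ yields a test with $t=c(z')$, $w'=w_{z'}$ and $\rho'=\rho(z')$. Indeed, the same convex combination shows that the left side of (6) then lies in $[0,2n]$ on $R_{t,d}$. This test can be chosen with $\beta\in[0,2n]^q$. Thus (7) is a nonnegative factorization of $\Gamma$.

*The separator.* Let $\mathcal A$ be the set of $A$ satisfying $\ell(A,y')+\beta^\top\alpha+\rho'=0$ for all tests. Then (S2) holds by definition, and (S1) follows from (7).

Linear programming gives the maps $\xi_{t,d}$ and affine bases of the slices. For fixed $(t,d')$, conditions (6) need only be imposed on these bases, so the tests form an explicitly given affine space. The equation of a test depends affinely on the test. An affine basis of each of these spaces therefore suffices to describe $\mathcal A$. □

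### 3.3 From affine subspaces to networks

Throughout this subsection, $1/\eta$ is a positive integer. We first replace the separator by a quadratic penalty with ternary coefficients. Put

$$K=p^4/\eta,\qquad D=16n^2p^7/\eta^2,\qquad M=pD.$$

For $X=(X_{l,k})_{l\in[p],\,k\in[D]}\in\mathbb R^M$, write $A(X)=(X_{l,1})_{l\in[p]}$. Unmarked norms are Euclidean.

**Lemma 2.** *Let $\mathcal A$ be a separator meeting $[0,1]^p$. There is a map $e(X)=HX+e_0$, with $H\in\{-1,0,1\}^{M\times M}$, $e_0\in\mathbb Z^M$ and $\|e_0\|_\infty\le M$, such that the function*

$$\varphi(X,y)=\ell(A(X),y)-\|e(X)\|^2/K$$

*has the following properties. For each $z\in Z$, some $X_z\in[0,1]^M$ satisfies*

$$\varphi(X_z,y)\ge\rho(z)-\|y-z\|_1-\eta\quad\text{for all }y\in[-1,1]^n.\tag{8}$$

*For each $z'\in Z'$,*

$$\varphi(X,z')\le-\rho(z')+2\eta\quad\text{for all }X\in[0,1]^M.\tag{9}$$

*Proof.* Choose $A^0\in\mathcal A\cap[0,1]^p$, and let $P$ be the orthogonal projection with kernel $\mathcal A-A^0$. Round the entries of $DP$ and $-DPA^0$ to nearest integers, obtaining $G$ and $g$. Then $|G_{il}|\le D$, $|g_i|\le M$, and

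$$\|GA+g-DP(A-A^0)\|\le p^2\quad\text{on }[0,1]^p.$$

Let the entries of $e(X)$ be

$$X_{l,k}-X_{l,1}\quad(l\in[p],\ 2\le k\le D),\qquad g_i+\sum_l\operatorname{sign}(G_{il})\sum_{k\le|G_{il}|}X_{l,k}\quad(i\in[p]).$$

If $X_z$ consists of $D$ copies of $A_z$, then $\|e(X_z)\|=\|GA_z+g\|\le p^2$. This gives (8).

Now let $X\in[0,1]^M$, $A=A(X)$ and $e=e(X)$. The $i$-th entry of the second kind differs from $(GA+g)_i$ by at most $\sqrt{pD}\,\|e\|$. Hence $\|GA+g\|\le2p\sqrt D\,\|e\|$, and

$$\operatorname{dist}(A,\mathcal A)\le\frac{2p}{\sqrt D}\big(\|e\|+p^2\big).$$

The affine function in (S2) vanishes on $\mathcal A$, and its gradient has norm at most $2n\sqrt p$. Since $\beta_{z'}^\top\alpha\ge0$, the choice of $D$ gives

$$\ell(A,z')+\rho(z')\le\eta(\zeta+1),\qquad\text{where }\zeta=\|e\|/p^2.$$

Therefore $\varphi(X,z')+\rho(z')\le\eta(1+\zeta-\zeta^2)\le2\eta$. □

**Proposition 4.** *Suppose $(Z,Z',\rho)$ has a separator of order $q$. In either setting, there is a network with one output $x$, of size polynomial in $n,q,1/\eta$, such that every point of $R^\circ$ satisfies*

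$$x/\Theta\ge\rho(z)-\|y-z\|_1-3\eta\quad\text{for all }z\in Z,\tag{10}$$

$$x/\Theta\le\|y-z'\|_1-\rho(z')+2\eta\quad\text{for all }z'\in Z'.\tag{11}$$

*Here $\Theta$ is a polynomially bounded positive multiple of $2/\eta$ that depends only on $n,q,\eta$. The network can be computed in polynomial time from a rational description of the separator.*

*Proof.* Put

$$\Lambda=2M^2+3Kn,\qquad \omega=M\Lambda^2/\eta,\qquad N=T=\omega^2,\qquad \Theta=2TKN^2\omega^2.$$

If the separator misses $[0,1]^p$, then $Z$ is empty and the constant output $-2n\Theta$ works. Otherwise take $\varphi$ from Lemma 2, and index the coordinates of $X$ by $i\in[M]$.

*Step 1: the state.* A state consists of bits $v_{i,r,h}$, with $i\in[M]$, $r\in\mathbb Z/\omega\mathbb Z$ and $h\in[N]$, together with $2NK$ copies of each input bit. Define the following affine functions of these bits:

$$X_i^r=\frac1N\sum_hv_{i,r,h},\qquad X_i=\frac1\omega\sum_rX_i^r,\qquad Y_l=-1+\frac{\text{sum of the copies of input }l}{NK}.$$

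The first hidden layer holds state $0$, in which all $v_{i,r,h}$ are constant zero. For $0\le\tau<T$, one further layer computes state $\tau+1$ from state $\tau$. It copies the input bits and performs the following gradient step.

*Step 2: the update.* Let $Q=H^\top H$. Its entries are integers with $|Q_{ij}|\le M\le\omega$ and $Q_{ii}\ge0$. Put

$$\Delta_i=\frac K2\,\partial_i\varphi(X,Y)=\frac K2\,\partial_i\ell(A(X),Y)-(H^\top e_0)_i-\sum_jQ_{ij}X_j,$$

where $\partial_i$ is the derivative in $X_i$. The first term on the right is $0$, $Kn$, or $KY_l$ for some $l$.

Obtain $\Delta_i^r$ from $\Delta_i$ by replacing each $Q_{ij}X_j$ with $\operatorname{sign}(Q_{ij})\sum_{k=1}^{|Q_{ij}|}X_j^{r+k}$. The average of $\Delta_i^r$ over $r$ is $\Delta_i$. As an affine function of the bits, $\Delta_i^r$ has coefficients, including the constant, whose absolute values sum to at most $\Lambda$.

The new state bits are

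$$v'_{i,r,h}=[B_i^r\ge h/N],\qquad B_i^r=X_i+\Delta_i^r/\omega.$$

Since $Q_{ii}\ge0$, each $N\omega B_i^r$ is a ternary form plus an integer, so these neurons have weights in $\{-1,0,1\}$. Each entry of $N\omega\,e(X)$ is also a ternary form plus an integer. Apply Proposition 1 to the layer with all these forms, and let $\tilde{\mathbb E}_\tau$ be its functional.

*Step 3: the output.* Put

$$\Phi_\tau=\tilde{\mathbb E}_\tau\varphi(X,Y),\qquad F=\frac1T\sum_{\tau=0}^{T-1}\Phi_\tau.$$

In the $\pm1$ variables, $\Theta F$ is a fixed affine function of the state neurons and product neurons. Its coefficients are polynomially bounded integers. Carry these neurons to a last hidden layer by copying, and replicate each as often as the absolute value of its coefficient. An output neuron with weights in $\{-1,0,1\}$ then has $x=\Theta F$ on all of $R^\circ$.

The size and the construction time are polynomial. Fix a point of $R^\circ$ with input part $y$. Copying preserves values, so $\tilde{\mathbb E}_\tau Y=y$ for every $\tau$.

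*Step 4: the upper bound.* Let $z'\in Z'$. By (4), $\tilde{\mathbb E}_\tau\|e(X)\|^2\ge\|e(\tilde{\mathbb E}_\tau X)\|^2$. As $\tilde{\mathbb E}_\tau X\in[0,1]^M$, inequality (9) gives

$$\tilde{\mathbb E}_\tau\varphi(X,z')\le-\rho(z')+2\eta.$$

Let $a$ be the first block of $A(X)$. Then

$$\varphi(X,Y)-\varphi(X,z')=\sum_l(2a_l-1)(Y_l-z'_l).$$

Here $Y_l-z'_l=-2z'_l\lambda_l$, where $\lambda_l$ is an average of literals and $2\tilde{\mathbb E}_\tau\lambda_l=|y_l-z'_l|$. Both $a_l$ and $1-a_l$ are also averages of literals. By (3),

$$|\tilde{\mathbb E}_\tau(2a_l-1)\lambda_l|\le\tilde{\mathbb E}_\tau\lambda_l.$$

Thus $\Phi_\tau\le\|y-z'\|_1-\rho(z')+2\eta$ for every $\tau$, which proves (11).

*Step 5: the lower bound.* Let $z\in Z$ and $u=X_z$. Functionals of different layers need not agree on second moments. We link them by a potential that is affine in the values of the bits of state $\tau$:

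$$\Psi_\tau=\sum_i\frac1\omega\sum_r\Big(\sum_h\Big(\frac{2h-1}{N^2}-\frac{2u_i}{N}\Big)\langle v_{i,r,h}\rangle+u_i^2\Big).$$

First consider the layer that reads state $\tau$. Expand $X_i^2$. Using (3), bound the functional of each product by the value of its factor with larger index $h$, taking the first factor in a tie. Each $\langle v_{i,r,h}\rangle$ is used $\omega(2h-1)$ times. Hence

$$\tilde{\mathbb E}_\tau\|X-u\|^2\le\Psi_\tau.\tag{12}$$

Next consider the state that this layer writes. Let $\tilde B$ be the random variable associated with $B_i^r$ by (4), after the affine rescaling. Put

$$\nu=\frac1N\,\big|\{h\in[N]:\tilde B\ge h/N\}\big|.$$

The outer parenthesis indexed by $(i,r)$ in $\Psi_{\tau+1}$ equals $\mathbb E(\nu-u_i)^2$. In particular, $\Psi_{\tau+1}\ge0$.

The number $\nu\in[0,1]$ is within $1/N$ of the projection of $\tilde B$ onto $[0,1]$. Since $u_i\in[0,1]$, it follows that $(\nu-u_i)^2\le(\tilde B-u_i)^2+2/N$. By (4),

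$$\Psi_{\tau+1}\le\sum_i\frac1\omega\sum_r\tilde{\mathbb E}_\tau(B_i^r-u_i)^2+\frac{2M}N.$$

The functional takes values in $[0,1]$ on monomials, so $\tilde{\mathbb E}_\tau(\Delta_i^r)^2\le\Lambda^2$. Expanding the squares, averaging over $r$ and using (12), we obtain

$$\Psi_{\tau+1}\le\Psi_\tau+\frac K\omega\,\tilde{\mathbb E}_\tau\big[\nabla_X\varphi(X,Y)^\top(X-u)\big]+\frac{M\Lambda^2}{\omega^2}+\frac{2M}N.\tag{13}$$

We have the polynomial identity

$$\nabla_X\varphi(X,Y)^\top(X-u)=\varphi(X,Y)-\varphi(u,Y)-\|e(X)-e(u)\|^2/K.$$

By (4), the functional is nonnegative on the last squared norm. Its value on the left side is therefore at most $\Phi_\tau-\varphi(u,y)$.

Sum (13) over $\tau$. Since $\Psi_0=\|u\|^2\le M$, $\Psi_T\ge0$ and $N=T=\omega^2$, we get

$$F\ge\varphi(u,y)-\frac{M(\Lambda^2+3)}{K\omega}\ge\varphi(u,y)-2\eta.$$

Together with (8), this proves (10). □

## 4 Universality of the two relaxations

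Networks can be placed side by side after their depths are equalized with copying layers. The relaxation $R^\circ$ of the combined network implies the hull constraints of each part.

**Theorem 1.** *Let $\mathcal B$ be a network of size $S$, let $R$ be a linear relaxation of it with $s$ inequalities, and let $0<\gamma\le1$. In each of Settings P and T, there is a network $\mathcal B'$ of size polynomial in $S,s,1/\gamma$ such that, for every $z\in\mathbb B^n$,*

1. *the unique largest entry of $\mathcal B'(z)$ has index $c(z)$, the class assigned by $\mathcal B$;*
2. *$\rho_{R^\circ(\mathcal B')}(z,c(z))\ge\rho_R(z,c(z))-\gamma$.*

*The size bound does not depend on the coefficients of $R$. If $R$ is rational, $\mathcal B'$ can be computed in time polynomial in $S$, $1/\gamma$ and the encoding length of $R$.*

*Proof.* Put $\eta=1/\lceil6/\gamma\rceil$ and $\rho(z)=\rho_R(z,c(z))$. For each class $j$, Proposition 3 and Lemma 1 give a separator of the same order $q$. Proposition 4 turns it into a network with output $\Theta F_j$.

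The indicators $\chi_j=[c(y)=j]$ are computed by hidden neurons of a BNN of polynomial size. To obtain it, simulate the integer weights of $\mathcal B$ by making $2S$ copies of every input and hidden neuron. One more layer compares the outputs pairwise, and another takes conjunctions of these comparisons.

Let $\mathcal B'$ combine these networks, with outputs

$$x'_j=\Theta(F_j+6\eta\chi_j).$$

The integer coefficient of $\chi_j$ is again realized by replication.

Fix $z$, let $j=c(z)$ and let $t\ne j$. By (10) for class $j$ and (11) for class $t$, every point of $R^\circ(\mathcal B')$ satisfies

$$F_t-F_j\le2\big(\|y-z\|_1-\rho(z)\big)+5\eta.\tag{14}$$

The true evaluation at $z$ is such a point, with $\chi_j=1$ and $\chi_t=0$. There, $x'_t-x'_j\le-\Theta\eta<0$. This proves the first claim.

At an arbitrary point, the indicators have values in $[0,1]$. If $x'_t\ge x'_j$, then (14) gives $\|y-z\|_1\ge\rho(z)-11\eta/2\ge\rho(z)-\gamma$. This proves the second claim. □

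Applying Theorem 1 to the flow formulations of Section 2.2 gives the collapse of the multi-neuron hierarchy.

**Corollary 1.** *For every network $\mathcal B$ of size $S$, every $m\ge1$ and every $0<\gamma\le1$, there is a BNN of size $(S^m/\gamma)^{O(1)}$ with the same classification, whose saturated pair relaxation certifies all radii certified by $R_m(\mathcal B)$, minus $\gamma$. With integer weights, the same holds for $R_3$.*

Theorem 1 applies equally to relaxations that link different layers, such as any fixed level of the Sherali–Adams hierarchy of a polynomial-size integer formulation of (1).

We next remove the initial network from the statement.

**Theorem 2.** *Let $Z_1,\dots,Z_C\subseteq\mathbb B^n$ be disjoint, and assign a radius $\rho(z)\in(0,2n]$ to each of their points. Let $\Gamma_j$ be the gap matrix of $Z_j$ and $\bigcup_{t\ne j}Z_t$.*

1. *Suppose a network of size $S$ has a linear relaxation $R$ with $s$ inequalities such that $\rho_R(z,j)\ge\rho(z)$ for all $j$ and $z\in Z_j$. Then each $\Gamma_j$ is nonnegative, with nonnegative rank at most $2C(2S+1)^2(s+1)+2$.*
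2. *Suppose each $\Gamma_j$ is nonnegative, with nonnegative rank at most $q$, and let $0<\gamma\le1$. In either setting, there is a network of size polynomial in $n,C,q,1/\gamma$ such that $\rho_{R^\circ}(z,j)\ge\rho(z)-\gamma$ for all $j$ and $z\in Z_j$.*

*Proof.* In the first case, $\rho_R(z,j)>0$ forces $c(z)=j$. So $\Gamma_j$ is obtained from a submatrix of the matrix in Proposition 3 by decreasing the radii. This adds a nonnegative function of the row and a nonnegative function of the column, hence at most two rank-one terms.

In the second case, apply Lemma 1 and Proposition 4 to each class, with $\eta=1/\lceil3/\gamma\rceil$. Use the outputs $\Theta F_j$. By (14), $F_t\ge F_j$ implies $\|y-z\|_1\ge\rho(z)-5\eta/2$ for $z\in Z_j$. □

For explicitly listed data, the loss $\gamma$ can be absorbed. Recall that flipping one bit has ℓ₁ cost $2$.

**Corollary 2.** *Let $Z\subseteq\mathbb B^n$ be labelled with $C\ge2$ nonempty classes. Assign even integers $\varepsilon(z)\ge0$ such that $\|z-z'\|_1>\varepsilon(z)+\varepsilon(z')$ whenever the labels differ. Then some BNN of size polynomial in $n$ and $|Z|$ has a saturated pair relaxation that certifies the label of every $z\in Z$ at radius $\varepsilon(z)$.*

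*Proof.* Distances are even, so the gap matrices for $\rho=\varepsilon+1$ are nonnegative. Their nonnegative ranks are at most $|Z|$. Apply Theorem 2 with $\gamma=1/2$. □

The distance condition is necessary for any classifier on $\mathbb B^n$ to have these radii, since otherwise two balls with different labels share a point.

## 5 Conclusion

After a polynomial rewriting of the network, saturated neuron pairs match every input-independent linear relaxation, up to an inverse-polynomial loss in the ℓ₁ radius. Neuron triples do the same when integer weights are allowed. In both cases, the size needed is governed by the nonnegative ranks of the gap matrices. Stronger input-independent cuts can help on a given network, but in this sense they certify no new classifiers at polynomial cost.

Three cases remain open. The first is the plain pair relaxation $R_2$, for which Proposition 2 rules out the present method. The second is $R_m$ for constant $m$ with weights restricted to $\{-1,0,1\}$. The third is rewriting into networks without zero weights or biases, as in [8].
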